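# A Direct Proof of the Delay and False Alarm Asymptotics for Parsimonious Watermarking, with a Correction to the Delay Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naha, Teixeira, Ahlén and Dey detect deception attacks on a linear Gaussian control loop by comparing a Shiryaev statistic with two thresholds. One switches on a watermark, and the other raises the alarm. Their main theorem, derived from non-linear renewal theory, gives the false alarm rate (FAR) and the average detection delay (ADD) as the alarm threshold grows. We give a direct proof that cites no renewal theorem, linear or non-linear. The setting is theirs: a stable loop and filter, a stationary Gaussian attack starting at a geometric time, a positive Kullback–Leibler divergence, and a fixed watermarking threshold. The FAR expression is proved as stated. The ADD expression is proved to the stated accuracy $o(1)$, but with one additional, explicit constant. This constant vanishes when the log-likelihood increments are independent and identically distributed. A scalar example shows that the expression is false in general without it.

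## I. Introduction

A controller that receives its measurements over a network can be fed fabricated data. It can expose the fraud by adding a private random signal, called a watermark, to the control input. Since this degrades the control, Naha, Teixeira, Ahlén and Dey [1] add the watermark only while the posterior probability of an attack is above a threshold. Their main result, Theorem 1 of [1], describes the performance of this rule when the logarithmic alarm threshold $b$ tends to infinity:

$$
FAR=\frac{\xi}{\rho e^{b}}\,(1+o(1)),\qquad ADD=\frac{b+\bar r-\bar l}{D+|\log(1-\rho)|}+o(1). \tag{1}
$$

Here $\rho$ is the parameter of the geometric attack time and $D$ is a Kullback–Leibler divergence (KLD). The constants $\xi$ and $\bar r$ describe an overshoot, and $\bar l$ is the limiting mean of a remainder.

The analysis has two difficulties. The data are dependent after the attack, and the statistic acts on its own future data through the watermark.

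### A. Related Work

Physical watermarking is due to Mo and Sinopoli [2], and the Bayesian detection rule to Shiryaev [3]. For independent and identically distributed (iid) data, Tartakovsky and Veeravalli [4] obtained expansions of the form (1) from non-linear renewal theory [5]–[7]. Banerjee and Veeravalli [8] applied that theory to a two-threshold rule, using the fact that the lower threshold eventually ceases to matter. The argument in [1] follows this route. However, the renewal theorem and the Wald identity that it invokes concern iid increments.

For dependent data, the closest results are those of Fuh [9] and Fuh and Tartakovsky [10], on finite-state hidden Markov models without feedback. They use non-linear Markov renewal theory, which builds on Markov renewal theorems (see [11]), ladder chains, and Wald's equation for Markov random walks [12]. It is known from this work that dependence adds a Poisson-equation term to Wald's identity. Our additional constant is of that kind. We know of no earlier complete proof for the model of [1].

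Three other ideas below are borrowed. Deriving a renewal limit from a stationary (Palm) version of the walk and loss of memory is the approach of Berbee [13]. Freezing a perturbation before the crossing time goes back to Lai and Siegmund [5]. Reading the FAR off the posterior odds is standard [4].

### B. Contributions

We replace the renewal theory by three observations about the model.

1. The reciprocal of the statistic has a geometrically decaying mean after the attack. This bound makes the whole effect of the feedback summable in $L^1$.
2. The log-likelihood of the always-watermarked loop contains an independent $\chi^2$ summand with arbitrarily many degrees of freedom. It therefore forgets its starting level.
3. A one-line stationarity identity gives both the limit law of the overshoot and its uniform integrability.

Beyond basic measure theory, the tools are optional stopping, Scheffé's lemma and Burkholder's inequality. We use the standing model assumptions of [1]. Of the four further conditions in its theorem, we need only $D>0$. We also prove that the limits defining $\xi$, $\bar r$ and $\bar l$ exist.

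Our statement differs from (1) in one respect: a constant $\kappa$ must be added to the numerator of the ADD. The printed ADD formula holds exactly when $\kappa=0$, and we show that this can fail under all the hypotheses of [1].

Sections II and III describe the model and the detector. Section IV states the results, Section V gives the counterexample, and Section VI concludes. The proofs are in the appendices.

### C. Notations

Probabilities and expectations include the average over the attack time. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\varphi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density. A matrix is *stable* if its spectral radius is less than one. Our $R_k$ and $b$ are the $SR_k$ and $Th^D$ of [1].

## II. System Model

### A. Normal Operation

A linear Gaussian plant with matrices $(A,B,C)$ is observed through a steady-state Kalman filter with gain $K$ and filtered state $\hat x_k$. The control input is $L\hat x_k+s_{k-1}e_k$. The watermarks $e_k\sim\mathcal N(0,\Sigma_e)$ are iid, and $s_k\in\{0,1\}$ is a switch. Let $z_k\in\mathbb R^m$ be the received measurement and put $\bar A=A+BL$. The innovation $\gamma_k$ and the filter satisfy

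$$
\begin{aligned}
\gamma_k&=z_k-C(\bar A\hat x_{k-1}+s_{k-2}Be_{k-1}),\\
\hat x_k&=\bar A\hat x_{k-1}+s_{k-2}Be_{k-1}+K\gamma_k .
\end{aligned}\tag{2}
$$

Before the attack, $\gamma_k\sim\mathcal N(0,\Sigma_0)$, independently of the earlier data and of the watermarks.

### B. Attack Model

The attack starts at time $\Gamma$, where $P\{\Gamma=k\}=\rho(1-\rho)^{k-1}$ for $k\ge1$ and $0<\rho<1$. From then on the measurements are fabricated:

$$
z_\Gamma\sim\mathcal N(0,Q_z),\qquad z_k=A_az_{k-1}+w_{k-1}\quad(k>\Gamma),
$$

with iid $w_k\sim\mathcal N(0,Q_a)$. The attack time, $z_\Gamma$, the initial conditions and the noise sequences are independent.

**Assumption A.** The matrices $A_a$, $\bar A$ and $(I-KC)\bar A$ are stable. The covariances $\Sigma_0$, $Q_a$ and $Q_z$ are positive definite, and $E|\hat x_0|^2<\infty$.

This collects the stability, stationarity and non-degeneracy requirements of the model in [1]. The matrix $\Sigma_e$ may be singular.

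## III. Detection Strategy

The likelihood ratios for an attack in progress and for an attack that has just begun are

$$
\mathcal L_{a,k}=\frac{\varphi_{Q_a}(z_k-A_az_{k-1})}{\varphi_{\Sigma_0}(\gamma_k)},\qquad
\mathcal L_{b,k}=\frac{\varphi_{Q_z}(z_k)}{\varphi_{\Sigma_0}(\gamma_k)} .
$$

When $s_{k-2}=0$, they are the ratios called $\mathcal L_{c,k}$ and $\mathcal L_{d,k}$ in [1]. The Shiryaev statistic is

$$
R_0=0,\qquad R_k=\frac{\mathcal L_{a,k}R_{k-1}+\mathcal L_{b,k}}{1-\rho}. \tag{3}
$$

By Bayes' rule, $\rho R_k$ is the posterior odds of $\{\Gamma\le k\}$.

Fix a watermarking threshold $Th^S\in[-\infty,\infty)$ and set $s_{-1}=0$. The switch and the alarm time are

$$
s_k=\mathbf 1\{\log R_k\ge Th^S\},\qquad \tau=\min\{k\ge1:\log R_k\ge b\}.
$$

We let the recursions run on after $\tau$, so that the trajectory does not depend on $b$. The performance measures are

$$
FAR=P\{\tau<\Gamma\},\qquad ADD=E[\tau-\Gamma\mid\tau\ge\Gamma].
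$$

Let $\Sigma_{\tilde\gamma}$ be the stationary covariance of the innovation under attack when $s\equiv1$. The expected KLD of [1] is

$$
D=\tfrac12\Big(\operatorname{tr}(\Sigma_0^{-1}\Sigma_{\tilde\gamma})-m+\log\frac{\det\Sigma_0}{\det Q_a}\Big).
$$

Put $\alpha=|\log(1-\rho)|$ and $\mu=D+\alpha$.

## IV. Derivations of ADD and FAR

Assumption A and $D>0$ are in force throughout this section.

### A. Decomposition of the Statistic

As in the delay computation of [1], we count time from the attack. For $k\ge0$, let

$$
V_k=\log R_{\Gamma+k},\qquad Z_k=\sum_{j=1}^k\log\mathcal L_{a,\Gamma+j},\qquad S_k=Z_k+k\alpha,\qquad l_k=V_k-S_k .
$$

The sum $Z_k$ in [1] can be read in two ways. It may be evaluated along the actual loop. It may also be evaluated along a copy with the same noises, in which the switch in (2) equals one at all times after $\Gamma$. Our results hold for both readings, and $V_k$ always refers to the actual loop.

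Form the state

$$
\tilde X_k=(z_{\Gamma+k},\ \hat x_{\Gamma+k},\ \gamma_{\Gamma+k},\ w_{\Gamma+k-1}),
$$

with last entry zero for $k=0$. For $k\ge1$, write $(w_{\Gamma+k-1},e_{\Gamma+k-1})=\operatorname{diag}(Q_a,\Sigma_e)^{1/2}\epsilon_k$, with iid standard Gaussian vectors $\epsilon_k$. Then (2) takes the form

$$
\tilde X_k=F\tilde X_{k-1}+G\epsilon_k-(1-s_{\Gamma+k-2})G'\epsilon_k, \tag{4}
$$

where $G'\epsilon_k$ is the contribution of the watermark. The matrix $F$ is stable, because it is block triangular with diagonal blocks $A_a$, $(I-KC)\bar A$, $0$ and $0$. In the actual loop, $\log\mathcal L_{a,\Gamma+k}+\alpha=c+q(\tilde X_k)$, where

$$
c=\alpha+\tfrac12\log\frac{\det\Sigma_0}{\det Q_a},\qquad
q(z,\hat x,\gamma,w)=\tfrac12\big(\gamma^\top\Sigma_0^{-1}\gamma-w^\top Q_a^{-1}w\big).
$$

We compare this with a stationary, always-watermarked loop. Extend $(\epsilon_k)$ to $k\le0$ by fresh independent copies. For $k\in\mathbb Z$, define

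$$
X_k=\sum_{j\ge0}F^jG\epsilon_{k-j},\qquad Y_k=c+q(X_k),\qquad W_0=0,\quad W_k-W_{k-1}=Y_k .
$$

The definition of $D$ gives $EY_k=\mu$. For $k\ge0$, let $\mathcal F_k$ be generated by $\Gamma$, the initial conditions, $(z_j,e_{j-1})_{j\le\Gamma}$ and $(\epsilon_j)_{j\le k}$.

Call an adapted process $U_k=W_k+\ell_k$, $k\ge0$, a *summable perturbation* of $W$ if

$$
\ell^*=|\ell_0|+\sum_{k\ge1}|\ell_k-\ell_{k-1}|
$$

is integrable. In that case $|\ell_k|\le\ell^*$, and $\ell_k$ converges almost surely to a limit $\ell_\infty$.

**Lemma 1.** *Both $S$ and $V$ are summable perturbations of $W$.*

*Proof.* See Appendix A.

### B. Crossing a High Level

Define

$$
h(x)=\sum_{j\ge1}q(F^jx),\qquad H_k=|Y_k|+|h(X_k)|,\qquad \Delta=\Big(-\sup_{k<0}W_k\Big)^+ .
$$

Thus $\Delta$ is the amount by which $W$ raises its record at time zero. For a level $u$, let

$$
\nu(u)=\min\{k\in\mathbb Z:W_k\ge u\},\qquad \omega(u)=\big(W_{\nu(u)}-u,\ X_{\nu(u)}\big).
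$$

Part (a) of the next lemma shows that $W_k\to\pm\infty$ as $k\to\pm\infty$, so these are well defined.

**Lemma 2.**

*(a) The process $W_k-k\mu+h(X_k)$, $k\ge0$, is a martingale, and*

$$
J=\sup_{k\in\mathbb Z}\big(|W_k-k\mu|+2H_k-|k|\mu/2\big)
$$

*has finite moments of all orders.*

*(b) The function $\Psi(u)=\sup_{k\in\mathbb Z}(2H_k-|W_k-u|)^+$ satisfies $\sup_{b>0}E\Psi(b)^2<\infty$.*

*(c) We have $E\Delta=\mu$, so the formula*

$$
\Lambda f=\frac1\mu\,E\int_0^\Delta f(r,X_0)\,dr
$$

*defines a probability law $\Lambda$. If $f$ is bounded and measurable, and $\zeta$ is a finite $\mathcal F_n$-measurable variable for some $n\ge0$, then $Ef(\omega(b+\zeta))\to\Lambda f$ as $b\to\infty$.*

*Proof.* See Appendix B.

**Lemma 3.** *Let $U=W+\ell$ be a summable perturbation, and let $T=\min\{k\ge0:U_k\ge b\}$ for $b>0$. Then*

$$
T\le1+2(b+J+\ell^*)/\mu. \tag{5}
$$

*As $b\to\infty$,*

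$$
E[U_T-b]\to\frac{E\Delta^2}{2\mu},\qquad Ee^{-(U_T-b)}\to\frac{E[1-e^{-\Delta}]}{\mu}, \tag{6}
$$

$$
E[\mu T-U_T]\to\frac{\operatorname{Cov}(\Delta,h(X_0))}{\mu}-E\ell_\infty . \tag{7}
$$

*Proof.* See Appendix C.

### C. Expressions of ADD and FAR

Let $n_d=\min\{k\ge1:S_k\ge b\}$.

**Theorem 1.** *Suppose that Assumption A holds, that $D>0$, and that $Th^S$ is fixed. Then the limits*

$$
\bar r=\lim_{b\to\infty}E[S_{n_d}-b],\qquad \xi=\lim_{b\to\infty}Ee^{-(S_{n_d}-b)},
$$

$$
\bar l=\lim_{k\to\infty}El_k,\qquad \kappa=\lim_{b\to\infty}E[\mu n_d-S_{n_d}]
$$

*exist and are finite. As $b\to\infty$,*

$$
FAR=\frac{\xi}{\rho e^b}\,(1+o(1)),\qquad
ADD=\frac{b+\bar r-\bar l+\kappa}{D+|\log(1-\rho)|}+o(1). \tag{8}
$$

*Moreover, $\bar r=E\Delta^2/(2\mu)$, $\ \xi=E[1-e^{-\Delta}]/\mu>0$, and*

$$
\kappa=\frac{\operatorname{Cov}(\Delta,h(X_0))}{\mu}+\sum_{k\ge1}\big(D-E[Z_k-Z_{k-1}]\big). \tag{9}
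$$

*Proof.* See Appendix D.

**Corollary 1.1.** *Under the same assumptions, $ADD\sim b/\mu$, and $\bar r$ and $\xi$ do not depend on $Th^S$. If the increments of $Z$ are iid, then $\kappa=0$ and (1) holds as printed.*

*Proof.* The first two statements are read off the theorem, since $\Delta$ does not involve $Th^S$. If the increments of $S$ are iid, their mean is $\mu$ by Lemma 1. Wald's identity then gives $ES_{n_d}=\mu En_d$. ∎

**Remark 1.** Theorem 1 of [1] assumes four conditions:

- C1: $Z$ is non-arithmetic before and after the attack.
- C2: $EZ_1^2<\infty$.
- C3: $l_k$ is slowly changing.
- C4: $D$ and the reverse expected KLD are positive and finite.

We use only $D>0$. Condition C3 follows from Lemma 1, since an almost surely convergent sequence is slowly changing.

## V. An Example with $\kappa>0$

Take a scalar plant with $A=0$ and $B=C=1$. Its optimal feedback gain is $L=0$. The innovation variance $\Sigma_0=\sigma$ is the sum of the process and measurement noise variances, so it can be any positive number. For $0<\lambda<1$, let

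$$
A_a=\lambda,\qquad Q_a=1-\lambda^2,\qquad Q_z=\Sigma_e=1 .
$$

The attack signal is then stationary with unit variance.

**Proposition 1.** *For $\sigma<1-\lambda^2$, this system satisfies Assumption A and C1–C4. For any fixed $\rho$ and $Th^S$, and for either reading of $Z$,*

$$
\liminf_{\sigma\to0}\frac{\kappa}{\mu}\ \ge\ \frac{\lambda^2}{2(1-\lambda^2)} .
$$

*Proof.* See Appendix E.

By (8), $\kappa/\mu$ is the limiting error of the ADD formula in (1). For $\lambda=0.99$ and small $\sigma$ it exceeds 24 samples, and it can be made arbitrarily large.

## VI. Conclusion

For the stable linear Gaussian model with positive KLD and a fixed watermarking threshold, the FAR and ADD asymptotics follow from a bound on the reciprocal statistic, a $\chi^2$ summand and a stationarity identity. The FAR formula and the first-order delay formula of [1] are confirmed. The second-order delay formula holds once the limiting defect $\kappa$ in Wald's identity is included.

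## Appendix A: Proof of Lemma 1

**The basic bound.** Dropping non-negative terms in (3) gives

$$
R_{\Gamma+k}\ge(1-\rho)^{-k-1}\,\mathcal L_{b,\Gamma}\prod_{j=1}^k\mathcal L_{a,\Gamma+j}.
$$

The numerator of each ratio here is the true conditional density of the new measurement, given $\Gamma$, the earlier data and the latest watermark. The denominator is another probability density in that measurement. Each reciprocal therefore has conditional mean one, and

$$
E[1/R_{\Gamma+k}]\le(1-\rho)^{k+1},\qquad k\ge0. \tag{10}
$$

**Initial values.** Before the attack, $\hat x_k$ follows the stable recursion (2) with inputs bounded in $L^2$, uniformly in the value of $\Gamma$. Hence $\tilde X_0\in L^2$. Both likelihood ratios are at most a constant times $1/\varphi_{\Sigma_0}(\gamma_k)$, so (3) gives

$$
\log(1+R_\Gamma)\le\text{const}\cdot\sum_{k=1}^\Gamma(1+|\gamma_k|^2).
$$

The right side is integrable, since $E\Gamma<\infty$ and $\gamma_\Gamma\in L^2$. Also $-V_0\le1/R_\Gamma$. Thus $V_0\in L^1$.

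**Increments of $S$.** By (10) and Markov's inequality,

$$
P\{s_{\Gamma+k}=0\}\le e^{Th^S}(1-\rho)^{k+1}.
$$

By (4), the difference $\tilde X_k-X_k$ follows a stable recursion with input $-(1-s_{\Gamma+k-2})G'\epsilon_k$. The two factors of this input are independent, so its $L^2$ norm decays geometrically. Hence $\|\tilde X_k-X_k\|_2$ decays geometrically. By Cauchy–Schwarz, so does $E|q(\tilde X_k)-q(X_k)|$. For the always-watermarked copy, the same argument applies with zero input. This proves the claim for $S$.

**Increments of $V$.** By (3),

$$
V_k-V_{k-1}=c+q(\tilde X_k)+\log\Big(1+\frac{\mathcal L_{b,\Gamma+k}}{\mathcal L_{a,\Gamma+k}}\cdot\frac1{R_{\Gamma+k-1}}\Big).
$$

The quotient $\mathcal L_{b,\Gamma+k}/\mathcal L_{a,\Gamma+k}$ is again a density divided by the true one, so it has conditional mean one. By $\log(1+t)\le t$ and (10), the last term has mean at most $(1-\rho)^k$. It is non-negative, so the claim for $V$ follows. ∎

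## Appendix B: Proof of Lemma 2

**Step 1: part (a).** We have $q(Fx)+h(Fx)=h(x)$, and $\epsilon_k$ is centred. Hence $E[Y_k+h(X_k)\mid\mathcal F_{k-1}]-h(X_{k-1})$ is a constant. By stationarity it equals $\mu$, which is the martingale property.

Burkholder's inequality [14], combined with Minkowski's, states that martingale differences $m_j$ satisfy $\|\sum m_j\|_p\le c_p(\sum\|m_j\|_p^2)^{1/2}$ for $p\ge2$. Our differences are stationary and have all moments. Thus $\|W_k-k\mu\|_p=O(|k|^{1/2})$, where negative $k$ are covered by stationarity. For $t\ge1$ and every $p>2$, a union bound gives

$$
P\{J>t\}\le\text{const}\cdot\sum_{k\in\mathbb Z}\frac{(1+|k|)^{p/2}}{(t+|k|)^p}=O(t^{1-p/2}).
$$

Since $J\ge0$, this proves (a).

**Step 2: a stationarity identity.** For $\theta\in\{0,\mu/2\}$, put

$$
M_k=\sup_{j\le k}\big(W_j+\theta(k-j)\big),\qquad I_\theta=(M_{-1},M_0].
$$

This interval has length at least $\theta$. It lies in $[-J,J]$, because $M_0\le J$ and $M_{-1}\ge-Y_0\ge-J$. Its mean length is $\mu$, because $M_k-W_k$ is stationary.

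Let $\phi$ be either $\Psi^2$ or $f\circ\omega$. In both cases $\phi(u)$ is a function of the sequence $(X_k,W_k-u)_{k\in\mathbb Z}$ that is unchanged by shifting the index. Therefore $\phi(M_0+u)$ and $\phi(M_{-1}+u)$ have the same law, and

$$
E\int_{I_\theta}\big[\phi(b+u)-\phi(u)\big]du=E\int_0^b\big[\phi(M_0+u)-\phi(M_{-1}+u)\big]du=0. \tag{11}
$$

All terms are integrable, since $f$ is bounded and $\Psi(u)\le J+|u|$.

For $\theta=0$, we have $I_0=(-\Delta,0]$, and $\omega(u)=(-u,X_0)$ on this interval. Hence $E\Delta=\mu$, and (11) becomes

$$
E\int_{-\Delta}^0f(\omega(b+u))\,du=\mu\,\Lambda f\qquad\text{for every }b. \tag{12}
$$

**Step 3: part (b).** Take $\theta=\mu/2$. Since $\Psi$ is 1-Lipschitz, $\Psi(b)\le\Psi(b+u)+J$ for $u\in I_\theta$. Square this, integrate over $I_\theta$, and use (11):

$$
\frac\mu2\,E\Psi(b)^2\le2E\int_{I_\theta}\big(\Psi(u)^2+J^2\big)du\le20\,EJ^3 .
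$$

**Step 4: a finite pulse.** For a square-summable deterministic input $d=(d_1,d_2,\dots)$, define

$$
x_0=0,\qquad x_k=Fx_{k-1}+Gd_k,\qquad a(d)=\sum_{k\ge1}q(x_k).
$$

We claim that $a(d)\ne0$ for some $d$. Suppose not. Since $Eq(X_0)$ is the sum of $a(d)$ over the coordinate unit impulses at time one, it vanishes. Thus $2D=\log(\det\Sigma_0/\det Q_a)$.

Now fix $y\in\mathbb R^m$. Feed the loop, from rest and without watermark, the measurements $z_1=y$ and $z_k=C\bar A^{k-1}Ky$ for $k\ge2$. By (2), the innovations are $y,0,0,\dots$. The corresponding attack noise $z_k-A_az_{k-1}$ is square-summable and starts with $y$. For this input,

$$
0=2a(d)\le y^\top(\Sigma_0^{-1}-Q_a^{-1})y .
$$

Since $y$ is arbitrary, $\Sigma_0\le Q_a$. This gives $D\le0$, a contradiction.

Let $\mathbb X$ be the reachable subspace of $(F,G)$, and take $d$ with $a(d)\ne0$. Cut $d$ off at a late time, and steer the small remaining state to zero in $\dim\mathbb X$ steps with a small input. This changes $a(d)$ arbitrarily little. After scaling, we obtain a unit vector $d=(d_1,\dots,d_N)$ with

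$$
x_N=0,\qquad a:=a(d)\ne0 .
$$

**Step 5: the $\chi^2$ summand.** Let $P_x$ and $E_x$ refer to the chain $X$ started at $X_0=x\in\mathbb X$. Split $\epsilon_1,\dots,\epsilon_{nN}$ into $n$ blocks of length $N$. Let $\eta_i$ be the component of the $i$-th block along $d$, and condition on all the orthogonal components.

The vector $\eta$ is still standard Gaussian. Since $x_N=0$, each $\eta_i$ affects the state only inside its own block, and $X_{nN}$ does not depend on $\eta$. Completing the square gives

$$
W_{nN}=a|\eta+\beta|^2+\beta',
$$

where $\beta$ and $\beta'$ are fixed by the conditioning. Rotate $\beta$ onto the first axis. This shows that

$$
(X_{nN},W_{nN})\overset{\text{law}}{=}(X_{nN},\,W'+a\chi^2_{n-1})
$$

for some $W'$, with $\chi^2_{n-1}$ independent of $(X_{nN},W')$.

The density of $\chi^2_{n-1}$ is unimodal with maximum $O(n^{-1/2})$. Translating a unimodal density by $t$ changes it in $L^1$ by at most $2|t|$ times its maximum. So adding a fixed $t$ to $W_{nN}$ changes the law of the pair by $O(n^{-1/2})$ in total variation.

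**Step 6: part (c).** Let $g(x,u)$ be the $P_x$-mean of $f(W_k-u,X_k)$ at the first $k\ge1$ with $W_k\ge u$, counted as zero if there is no such $k$. A crossing of $b$ by a fixed time $k$ has vanishing probability as $b\to\infty$. The Markov property therefore gives, for fixed $x$, $t$ and $k$,

$$
g(x,b+t)=E_x\,g(X_k,b+t-W_k)+o(1). \tag{13}
$$

Take $k=nN$, use Step 5, and let first $b$ and then $n$ tend to infinity. We obtain $g(x,b+t)-g(x,b)\to0$ for all $x\in\mathbb X$ and all $t$. By bounded convergence, the right side of (13) is then $E_x\,g(X_k,b)+o(1)$.

For large $k$, the $P_x$-law of $X_k$ has a Gaussian density on $\mathbb X$, and these densities converge to the stationary one. By Scheffé's lemma, the laws converge in total variation. With $\bar g(b)=Eg(X_0,b)$, it follows that

$$
g(x,b+t)-\bar g(b)\to0\qquad\text{for all }x\in\mathbb X,\ t\in\mathbb R .
$$

Now let $\zeta$ be $\mathcal F_n$-measurable. On the event $\{\sup_{k\le n}W_k<b+\zeta\}$, whose probability tends to one, $E[f(\omega(b+\zeta))\mid\mathcal F_n]$ equals $g(X_n,b+\zeta-W_n)$. Hence

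$$
E\big[f(\omega(b+\zeta))\mid\mathcal F_n\big]-\bar g(b)\to0\quad\text{in }L^1. \tag{14}
$$

Since $\Delta$ is $\mathcal F_0$-measurable with mean $\mu$, (14) with $n=0$ and dominated convergence show that the left side of (12) is $\mu\bar g(b)+o(1)$. Thus $\bar g(b)\to\Lambda f$, and (14) proves (c). ∎

## Appendix C: Proof of Lemma 3

The bound (5) follows from $U_k\ge k\mu/2-J-\ell^*$. Also $T\to\infty$ almost surely as $b\to\infty$.

**Convergence in law.** Fix $n$ and $\delta>0$, and put $u=b-\ell_n-\delta$. Consider the three conditions

$$
\sup_{k\ge n}|\ell_k-\ell_n|\le\delta,\qquad \min(T,\nu(u))>n,\qquad W_{\nu(u)}-u\ge2\delta .
$$

When they hold, $U_k<b$ for $n<k<\nu(u)$, and $U_{\nu(u)}\ge b$. So $T=\nu(u)$, and $(U_T-b,X_T)$ is within $2\delta$ of $\omega(u)$.

Let $b\to\infty$. The second condition holds with probability tending to one. By Lemma 2(c), $\omega(u)$ has limit law $\Lambda$, and the third condition fails with limiting probability at most $2\delta/\mu$. The first condition does not involve $b$, and its probability tends to one with $n$. Letting $n\to\infty$ and then $\delta\to0$ shows that $(U_T-b,X_T)$ converges in law to $\Lambda$.

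**Convergence of means.** We have $|W_T-b|\le H_T+\ell^*$. For $T\ge1$ this follows from $U_{T-1}<b\le U_T$, and for $T=0$ from $0<b\le\ell_0$. The definition of $\Psi$ now gives

$$
H_T\le\Psi(b)+\ell^* .
$$

Both $U_T-b$ and $|h(X_T)|$ are at most $H_T+2\ell^*$. By Lemma 2(b), they are uniformly integrable in $b$. Convergence in law therefore yields (6), and also

$$
Eh(X_T)\to E[\Delta\,h(X_0)]/\mu .
$$

**Optional stopping.** Up to time $T$, the martingale of Lemma 2(a) is bounded in absolute value by $J+T\mu/2$. This is integrable by (5), so

$$
E[\mu T-U_T]=Eh(X_T)-Eh(X_0)-E\ell_T .
$$

By dominated convergence, $E\ell_T\to E\ell_\infty$. Since $E\Delta=\mu$, this gives (7). ∎

## Appendix D: Proof of Theorem 1

By Lemma 1, we may apply Lemma 3 to $S$, whose crossing time is $n_d$. This gives the existence and the stated values of $\bar r$, $\xi$ and $\kappa$.

Lemma 1 also shows that $l_k=V_k-S_k$ converges in $L^1$, so $\bar l$ exists. Apply Lemma 3 to $V$, with $T=\min\{k\ge0:V_k\ge b\}$. The perturbations in $V$ and in $S$ differ by $l_k$, so

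$$
\mu ET=b+\bar r-\bar l+\kappa+o(1),\qquad Ee^{-(V_T-b)}\to\xi. \tag{15}
$$

We have $\tau\le\Gamma+T<\infty$, and $\tau=\Gamma+T$ on $\{\tau\ge\Gamma\}$. Since $\rho R_k$ is the posterior odds,

$$
P\{\tau=k,\ \Gamma>k\}=E\big[(\rho R_k)^{-1};\ \tau=k,\ \Gamma\le k\big].
$$

Summing over $k$ gives

$$
FAR=\frac1{\rho e^b}\,E\big[e^{-(V_T-b)};\ \tau\ge\Gamma\big].
$$

In particular $FAR\le e^{-b}/\rho$. The restriction to $\{\tau\ge\Gamma\}$ therefore changes the last expectation by $o(1)$, and (15) gives the FAR formula.

Finally, $E[T;\tau<\Gamma]\to0$ by (5), because $b\cdot FAR\to0$ and $J+\ell^*$ is an integrable variable that does not depend on $b$. As $ET=O(b)$,

$$
ADD=\frac{ET-E[T;\tau<\Gamma]}{1-FAR}=ET+o(1).
$$

Together with (15), this proves (8). ∎

## Appendix E: Proof of Proposition 1

**The conditions.** Assumption A and C2 are clear. Given the past and the latest watermark, $\log\mathcal L_{a,k}$ is quadratic in the Gaussian variable $z_k$, with leading coefficient $(1/\sigma-1/Q_a)/2\neq0$. So $Z_k$ has no atoms for $k\ge1$, with or without an attack, which gives C1. Both expected divergences are finite, and they are positive because the conditional variances $\sigma$ and $Q_a$ differ. This is C4. Condition C3 follows from Remark 1.

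**A lower bound for $\kappa$.** Under attack, $\gamma_k=z_k-s_{k-2}e_{k-1}$ has second moment at most $2$, which is its always-watermarked value. Every term of the series in (9) is therefore non-negative, and

$$
\kappa/\mu\ge\operatorname{Cov}(\Delta,h(X_0))/\mu^2 .
$$

**The limit.** Let $z$, $\gamma$ and $w$ be the corresponding components of the stationary state $X_0$. They do not depend on $\sigma$, and they satisfy $Ez^2=1$, $E\gamma^2=2$ and $E\gamma z=1$. Direct substitution gives

$$
2\sigma h(X_0)=\frac{\lambda^2}{1-\lambda^2}\,z^2,\qquad 2\sigma Y_0=\gamma^2+2\sigma c-\frac{\sigma w^2}{Q_a}.
$$

As $\sigma\to0$, we get $2\sigma Y_0\to\gamma^2$ in every $L^p$ with $p<\infty$, and hence $2\sigma\mu\to2$.

Since $0\le\Delta\le Y_0^+$ and $E\Delta=EY_0$,

$$
2\sigma E|Y_0^+-\Delta|=2\sigma E(-Y_0)^+\to0 .
$$

Thus $2\sigma\Delta\to\gamma^2$ in $L^1$. This family is bounded in $L^4$, so the convergence also holds in $L^2$. For centred jointly Gaussian variables, $\operatorname{Cov}(\gamma^2,z^2)=2(E\gamma z)^2$, which here equals $2$. Therefore

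$$
\frac{\operatorname{Cov}(\Delta,h(X_0))}{\mu^2}\to\frac{\lambda^2}{1-\lambda^2}\cdot\frac{\operatorname{Cov}(\gamma^2,z^2)}{4}=\frac{\lambda^2}{2(1-\lambda^2)} .\qquad∎
$$
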